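# Limits on Overturning a False Consensus from Opinions and Predictions Without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A poll that collects opinions along with predictions of others' opinions can sometimes show that the majority is wrong. Riley characterized the continuous, neutral, and anonymous statistics that are rationalizably implementable when unpaid respondents want the result to favor their own side. His numerical search corrected about a third of false majorities.

I bound the accuracy of this entire class in large populations. Suppose predictions lie between the levels of support expected in the two states. Then no statistic in the class overturns a false majority above $(2+\sqrt7)/6\approx77.4\%$, and this constant is sharp. With uniformly distributed likelihoods, none corrects more than 35.95% of false majorities, while an explicit exponential scoring weight corrects 35.6% under the most favorable predictions.

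I then turn to approximate incentive compatibility. Suppose, as in Riley's proof for that case, that each respondent treats other opinions as independent draws at her predicted rate. I construct statistics whose accuracy tends to one in his own simulation model, where the exact class corrects at most 79.7% of false majorities.

## 1 Introduction

When seventy percent of a panel endorses a claim, the claim may be true, or the panel may be the kind that would endorse it anyway. Asking each member to predict the panel's answer helps to separate these explanations. Support that falls short of the predictions counts against the claim, even if it amounts to a majority.

A respondent who cares about the conclusion can exploit this reasoning. She can lower expectations for her own side, or join the other side and embarrass it with a bad prediction. Riley (n.d.) asks which statistics withstand such manipulation without payments. He reduces the continuous, neutral, and anonymous ones to a base score for the vote count plus a weighted scoring rule for each prediction. He also gives a second family that is approximately incentive compatible. In simulations with 25 respondents, both families correct about a third of false majorities, and his best rule corrects about 35%. He leaves open the analytical solution of the optimization, and whether other approximate mechanisms do better.

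I address both questions in the limit of a large population. For the exact class, I first suppose that predictions lie between the two opinion likelihoods, as they do for Bayesian respondents who know the likelihoods. I determine which false majorities can be overturned by some statistic, and I give an integral inequality that limits how many can be overturned by the same statistic. Under Riley's prior on likelihoods, a refinement of this inequality places the best achievable correction rate between 35.6% and 35.95%.

For approximate mechanisms, I adopt the beliefs used in Riley's proof, under which each respondent is confident about the vote share. Here the improvement goes all the way. Using the same two survey questions, one can identify the state with probability tending to one, even with the noisy predictions of his simulations. No statistic in the exact class can do so.

### 1.1 Related Literature

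**Inference from Predictions.** The Bayesian truth serum (Prelec, 2004) and the surprisingly popular answer (Prelec et al., 2017) compare opinions with predictions. Chen et al. (2021) recover the state from beliefs and expectations of the average belief. These procedures either take honesty as given or secure it with payments. Riley's representation, which rests on Schervish (1989), is the starting point here. The supporting-line argument in Lemma 1 is also his. I know of no earlier bound on the accuracy of his class.

**Aggregation With Opposed Interests.** Schoenebeck and Tao (2021) compare the vote share with the median prediction, without payments, when some voters want the outcome to match the state. The simplest tally in Section 5 is a version of that comparison. Deng et al. (2024) find sharp thresholds on the size of the majority when two groups have opposite state-dependent preferences and can form coalitions. In both papers the goal is the choice an informed majority would make. Kattwinkel et al. (2026) characterize Bayesian incentive-compatible decisions between two fully biased agents whose signal distribution is known. In the present setting every respondent is a partisan, the likelihoods are unknown, and the goal is the true state.

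## 2 Design Setting

The state is $A$ or $B$. Each of $n\ge2$ agents has an opinion $x_i\in\{a,b\}$, also written as the indicator of $a$. Opinions are independent given the state, and equal $a$ with probability $q_A$ in state $A$ and $q_B<q_A$ in state $B$. Let $n_a$ be the number of $a$ opinions, $\bar x=n_a/n$, and $\bar x_{-i}$ the share of $a$ among agents other than $i$. Agent $i$ has a prediction $p_i\in(0,1)$, her expectation of $\bar x_{-i}$.

A test statistic $S(x,p)$ is correct if it is positive in state $A$ or negative in state $B$. Agents with opinion $a$ maximize its expectation, and the others minimize it. It is *neutral* if $S(1-x,1-p)=-S(x,p)$, and *anonymous* if it is invariant to permuting agents.

A report is *interim rationalizable* if it survives iterated deletion of strictly interim dominated reports, with correlated conjectures allowed (Dekel et al., 2007). A mechanism *implements* $S$ if every rationalizable profile yields the value of $S$ at the true types.

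**Definition 1 (Incentive Compatibility).** *$S$ is incentive compatible if honesty is a best reply to honest reports for every type $(x_i,p_i)$ and every belief about the others' types with $\mathrm E[\bar x_{-i}]=p_i$.*

Riley's Theorem 1 and its proof show that a continuous, neutral, anonymous, and implementable statistic is incentive compatible and has the form

$$S=\kappa(n_a)+\sum_{i:\,x_i=a}R(p_i,\bar x_{-i})-\sum_{i:\,x_i=b}R(1-p_i,1-\bar x_{-i}),\qquad R(p,s)=\int_0^p(s-t)\,\xi(dt).\tag{1}$$

The *base score* satisfies $\kappa(n-j)=-\kappa(j)$. Riley's *weight* $\xi$ is a non-negative density, and I allow any atomless measure on $[0,1]$ that is finite away from $1$. I call every incentive-compatible statistic of form (1) a *net score statistic*. Both $\kappa$ and $\xi$ may vary with $n$.

Accuracy depends on how predictions are generated. In both models below, they are drawn independently from distributions $F_a$ and $F_b$ according to the agent's opinion.

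**Definition 2 (Prediction Models).** *In the* bounded model, *$F_a$ and $F_b$ are any distributions on $[q_B,q_A]$. Predictions are* polarized *if they equal $q_A$ for opinion $a$ and $q_B$ for opinion $b$.*

*In the* logit-normal model, *$\operatorname{logit}p_i$ is normal with variance $1$ and mean $m_a=\mu+\epsilon$ or $m_b=\mu-\epsilon$. The parameters are common to all agents, with $\mu$ uniform on $[\operatorname{logit}q_B,\operatorname{logit}q_A]$ and $\epsilon$ uniform on $[0,1]$.*

The bounded model covers Bayesian agents who know the likelihoods, whatever their priors. The logit-normal model is the one Riley simulates.

For overall accuracy I use his benchmark. The states are equally likely, and $(q_A,q_B)$ is uniform on the triangle $0<q_B<q_A<1$. The *quality index* rescales the probability of being correct, so that majority vote scores $0$ and the likelihood ratio test with known likelihoods scores $100$. Those two rules have limiting accuracy $3/4$ and $1$. The limiting index is thus the net percentage of false majorities corrected.

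## 3 Limits on Rationalizably-Implementable Test Statistics

By neutrality it is enough to study false majorities for $a$, which arise in state $B$ when $q_B>1/2$. Call $u=q_B-1/2$ the *bias* and $c=q_A-q_B$ the *gap*. A sequence of statistics *overturns* $(u,c)$ if $\Pr(S_n<0\mid B)\to1$ for some prediction distributions in the bounded model.

A majority is overturned when its members lose enough by overpredicting their support. But any penalty for a bad prediction is also a prize for an opponent who files that prediction under a false opinion. The base score must outbid this prize for every vote, and these bids add up over the majority's margin.

**Theorem 1.** *In the bounded model, net score statistics have the following properties.*

1. *If $c<3u^2$, then $\Pr(S_n<0\mid B)\to0$ for every sequence. If $c>3u^2$, some implementable sequence overturns $(u,c)$. Hence the supremum of the values $q_B$ that can be overturned is $(2+\sqrt7)/6$.*
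2. *If one sequence overturns $(u,c(u))$ for every $u\in(0,\bar u)$, with $c(\cdot)$ measurable, then*
$$\int_0^{\bar u}\frac{du}{c(u)}\le\ln\Big(1+\frac1{2\bar u}\Big).$$
3. *Let $0<\bar u<1/6$ and $c_0=\bar u/\ln\big(1+\frac1{3\bar u}\big)$. There is an implementable sequence with weight*
$$\xi(dt)\propto e^{t/c_0}\,\mathbb 1\big(\tfrac12+c_0\le t\le\tfrac12+c_0+\bar u\big)\,dt\tag{2}$$
*that, under polarized predictions, overturns every $(u,c)$ with $u<\bar u$ and $c\ge c_0$. Under these predictions it also upholds every true majority with probability tending to one.*

Parts 2 and 3 measure the cost of not knowing the bias. A known false majority of 60% can be overturned whenever the gap exceeds 3 percentage points. To cover all false majorities below 60% with one statistic, the least uniform gap lies between 5.5 and 6.9 points. As $\bar u\to0$, this gap is asymptotic to $\bar u/\ln(1/\bar u)$, compared with $3\bar u^2$ when the bias is known.

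## 4 Optimization over All Weights

Theorem 1 gives the designer a budget for the integral of $1/c(u)$. Under the uniform prior, each unit of gap loses the same mass of false majorities at every bias. The Cauchy–Schwarz inequality then favors a constant gap, which the weight (2) delivers. A sharper version of the budget shows that this choice is nearly optimal.

**Theorem 2.** *Consider any sequence of net score statistics as $n\to\infty$.*

1. *In the bounded model, the upper limit of its quality index is at most $35.95$.*
2. *Under polarized predictions, the sequence in Theorem 1 with $\bar u=0.15$ has limiting index at least $35.6$.*
3. *In the logit-normal model, the upper limit of the index is at most $79.7$.*

The weight in part 2 is approximately $e^{7.8t}$ on $[0.628,0.778]$ and zero elsewhere. Riley's search also ended with a weight on a short interval above one half and an index near 35. His figures concern $n=25$ and logit-normal predictions, however, so parts 1 and 2 are not a derivation of them. Part 3 is my bound for his prediction model, and I do not claim that it is tight.

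## 5 Approximately Incentive-Compatible Test Statistics

Riley's Theorem 2 gives statistics whose rationalizable predictions are within $O(n^{-1})$ of honest ones. It is stated for agents who regard opinions as conditionally independent, and its proof uses the following form of that assumption.

**Definition 3 (Binomial Beliefs).** *An agent with prediction $p_i$ believes that the number of others holding opinion $a$ is $\mathrm{Bin}(n-1,p_i)$. Her conjectures are otherwise unrestricted.*

Such an agent will accept a severe penalty for substantially overpredicting her own side, since she does not expect to incur it. The construction counts her vote for the other side when she does. Let $\eta=n^{-1/4}$ and $\chi(r)=\min\{1,\max\{0,2-r/\eta\}\}$, so that $\chi$ falls from $1$ to $0$ on $[\eta,2\eta]$. For $\alpha,\beta\in[0,1]$, define the *tally*

$$\Lambda_{\alpha\beta}=\frac1n\sum_{i:\,x_i=a}\chi\big(p_i-\max\{\bar x,\alpha\}\big)+\frac1n\sum_{i:\,x_i=b}\Big[1-\chi\big(\min\{\bar x,\beta\}-p_i\big)\Big].$$

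The tally $\Lambda_{10}$ is the ordinary vote share, while $\Lambda_{01}$ flips the vote of everyone who substantially overpredicts her side. Relabeling the states changes the array $\Lambda$ into $\Lambda^*$, where $\Lambda^*_{\alpha\beta}=1-\Lambda_{1-\beta,1-\alpha}$.

Call a function $V$ of the array *admissible* if it is non-decreasing, is 2-Lipschitz in the supremum norm, and satisfies $V(\Lambda^*)=-V(\Lambda)$. The associated *tally statistic* is

$$S_n=V(\Lambda)+\frac1{n^2}\sum_i(2x_i-1)\big[3-(\bar x_{-i}-p_i)^2\big].\tag{3}$$

It is continuous, neutral, anonymous, and bounded uniformly in $n$.

**Theorem 3.** *Suppose agents have binomial beliefs, and let $\delta_n=\sqrt{2n}\,e^{-(n-1)/\sqrt n}$.*

1. *Under any tally statistic, every rationalizable report contains the agent's true opinion and a prediction within $\delta_n$ of her true one. Every rationalizable outcome is within $O(n^{1/4}\delta_n)$ of the honest outcome.*
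2. *In the logit-normal model, some sequence of tally statistics has quality index tending to $100$, uniformly over rationalizable reports.*
3. *The same holds in the bounded model with $V=2\Lambda_{01}-1$, provided $F_a$ has no atom at $q_B$ and $F_b$ has no atom at $q_A$.*

The distortion vanishes faster than any power of $n$, and no tie-breaking preference for honesty is needed. Unlike in Riley's theorem, distinct rationalizable profiles are not shown to give exactly the same outcome.

The main difficulty is part 2, because noisy predictions can make any one tally misleading. The proof shows that each population arising in state $A$ exceeds each population arising in state $B$ on at least one tally. An admissible function can then combine these comparisons.

## 6 Conclusion

In the bounded model with uniform likelihoods, no choice of scoring weight moves the exact class much beyond a third of false majorities. The approximate class can be improved to full accuracy. That improvement uses binomial beliefs, which a Bayesian agent who is unsure of the state does not hold.

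The exact optimum in the logit-normal model remains open, as does the optimum for approximate mechanisms under unrestricted beliefs. The upper bounds concern outcomes determined by opinions and mean predictions, and do not cover statistics that use richer information about beliefs.

## Appendix

Write $\tau=t-1/2$, $\rho=q_A-1/2$, and $\Delta(s)=\kappa(j+1)-\kappa(j)$ for $s=j/(n-1)$. Then $\Delta(s)=\Delta(1-s)$.

Suppose the others' reported share of $a$ is $s$. By (1), reporting $(a,p)$ instead of $(b,p')$ raises $S$ by

$$\Delta(s)+R(p,s)+R(1-p',1-s)+\frac1{n-1}\sum_{j\ne i}\xi(0,r_j],\tag{4}$$

where $r_j=p_j$ if $x_j=a$ and $r_j=1-p_j$ otherwise. Note that $R(p,s)$ is non-decreasing in $p$ below $s$ and non-increasing above it.

**Lemma 1.** *For a net score statistic, $\xi$ is finite, and there is $t_0\in[0,1]$ such that, for all $s=j/(n-1)$,*

$$\Delta(s)\ge\int_{t\le t_0}2\tau\,d\xi+\int_{t>t_0}\big(\tau+s-\tfrac12\big)\,d\xi.$$

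*Proof.* Take any distribution of $s$ with mean $p\in(0,1)$. Incentive compatibility makes the expectation of (4) non-negative. Letting $p'$ and all the $r_j$ tend to zero gives

$$\mathrm E\,\Delta(s)\ge-R(p,p)-R(1,1-p)=\int\min\{2t-1,\;t-1+p\}\,\xi(dt)=:\ell(p).$$

The integrand tends to $p>0$ as $t\to1$, so $\xi$ is finite. The function $\ell$ is concave and differentiable, with $\ell'(p)=\xi(p,1]$.

The lower convex envelope $\check\Delta$ of $\Delta$ satisfies $\check\Delta\ge\ell$ on $[0,1]$. Let $t_0$ minimize $\check\Delta-\ell$. The first-order condition and convexity give

$$\Delta(s)\ge\check\Delta(t_0)+\ell'(t_0)(s-t_0)\ge\ell(t_0)+\ell'(t_0)(s-t_0),$$

which is the stated bound. ∎

The next lemma concerns state $B$ with $q=q_B=1/2+u>1/2$, conditional on all model parameters. Define

$$\psi(t)=q\,P_a(t)(u-\tau)+(1-q)\,P_b(t)(u+\tau).$$

In the logit-normal model, $P_a(t)=\Pr(p_i\ge t\mid x_i=a)$ and $P_b(t)=\Pr(1-p_i\ge t\mid x_i=b)$. In the bounded model, set $P_a=\mathbb 1(\tau\le\rho)$ and $P_b=\mathbb 1(\tau\le-u)$.

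**Lemma 2.** *Every sequence of net score statistics has a subsequence of one of two kinds. In the first, no majority is ever reversed. In the second, there are measures $\xi_0,\xi_1$ on $[0,1]$, of combined mass one and independent of the model parameters, such that $\Pr(S_n<0\mid B)\to0$ whenever*

$$\Sigma:=\int(2\tau u+\psi)\,d\xi_0+\int\big(\tau u+\tfrac12u^2+\psi\big)\,d\xi_1>0.$$

*Both integrands are positive where $\tau<u+3u^2$. In the bounded model they are also positive where $\tau>\rho$.*

*Proof.* If $\xi=0$ infinitely often, Lemma 1 gives $\Delta\ge0$ along that subsequence, so no majority is reversed. Otherwise rescale $S_n$ so that $\xi$ has mass one, and split $\xi$ at $t_0$. Pass to a subsequence on which the lower and upper parts converge weakly to $\xi_0$ and $\xi_1$.

For $n_a>n/2$, antisymmetry expresses $\kappa(n_a)$ as the sum of $\Delta(j/(n-1))$ over $n/2\le j<n_a$, plus $\Delta(1/2)/2$ if $n$ is odd. Since $\bar x\to q$ in probability, Lemma 1 gives

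$$\frac{\kappa(n_a)}n\ge\int2\tau u\,d\xi_0+\int\big(\tau u+\tfrac12u^2\big)\,d\xi_1-o_P(1).$$

In the logit-normal model, the prediction scores divided by $n$ converge to $\int\psi\,d(\xi_0+\xi_1)$. This follows from the Glivenko–Cantelli theorem and the continuity of $\psi$.

In the bounded model, $R(p_i,q)\ge R(q_A,q)$ and $R(1-p_i,1-q)\le R(1-q,1-q)$. The scores divided by $n$ are therefore at least $\int\psi\,d\xi-o_P(1)$. Here $\psi$ is lower semicontinuous, so this bound passes to the weak limit. In both models, $S_n/n\ge\Sigma-o_P(1)$.

It remains to check the signs. Both models have $P_b\le P_a$ everywhere and $P_a>1/2$ for $t\le q$. In the logit-normal model this follows from $\mu\ge\operatorname{logit}q>0$. For $\tau\le0$, the first integrand is the smaller one.

- If $\tau\le-u$, then $\psi\ge P_a\,u(1-2\tau)$, so $2\tau u+\psi>u(\tfrac12+\tau)\ge0$.
- If $-u<\tau\le0$, then $\psi\ge q(u-\tau)/2>q|\tau|\ge2u|\tau|$.
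- If $0<\tau\le u$, then $\psi\ge0$ and the other terms are positive.
- If $\tau>u$, then $\psi\ge q(u-\tau)$. The two integrands are at least $qu-(1-q)\tau$ and $(u+3u^2-\tau)/2$, respectively. Both are positive for $\tau<u+3u^2$, because $q/(1-q)\ge1+4u$.

Finally, in the bounded model $\psi=0$ for $\tau>\rho$. ∎

**Lemma 3.** *In the bounded model, let $\mathcal R=\{(u,\rho):0<u<\rho<1/2,\ \Sigma\le0\}$. The area of $\mathcal R$ is less than $0.04493$. If $\mathcal R$ is non-empty, there are $v>0$ and a positive function $g$ on $(0,v]$ such that every point of $\mathcal R$ has $u\le v$ and $\rho-u\ge g(u)$, and*

$$\int_0^v\frac{du}{g(u)}\le\ln\Big(1+\frac1{2v}\Big).$$

*Proof.* By Lemma 2, deleting the mass at $\tau<0$ can only enlarge $\mathcal R$. If no mass lies at $\tau>0$, then $\mathcal R$ is empty. So assume, after rescaling, that $\xi=\xi_0+\xi_1$ is a probability measure on $\tau\in[0,1/2]$ with mean $\bar\tau>0$.

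Let $\sigma$ be the mass of $\xi_0$ and $m=\int\tau\,d\xi_0$. Dividing $\Sigma$ by $q$ shows that points of $\mathcal R$ satisfy

$$k(u)\le\int_{\tau\le\rho}(\tau-u)\,d\xi,\qquad\text{where}\quad k(u)=u\,\frac{2\bar\tau+2m+(1-\sigma)u}{1+2u}.\tag{5}$$

*Step 1: a linear lower bound on $k$.* The function $k$ is increasing, and the right side of (5) is at most $\bar\tau-u$. Hence $u\le v$ on $\mathcal R$, where $v\in(0,\bar\tau]$ solves $k(v)+v=\bar\tau$. Put

$$d=\sigma v-2m=\int(v-2\tau)\,d\xi_0,\qquad\delta=\int(v-2\tau)_+\,d\xi,$$

so that $d\le\delta\le v\le1/2$. The equation for $v$ rearranges to $\bar\tau=v+3v^2-vd$.

The ratio $k(u)/u$ is monotone. Its values at the ends of $(0,v]$ are $2\bar\tau+2m$ and $3v-d$. If $\gamma$ is the smaller of these, then $k(u)\ge\gamma u$ on $(0,v]$, and

$$\gamma\ge2v,\qquad\gamma\ge\gamma_0-\delta,\qquad\text{where}\quad\gamma_0=\min\{3v,\;2v+6v^2\}.\tag{6}$$

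*Step 2: the budget.* Let $T(h)$ be the quantile function of $\tau$ under $\xi$, and define

$$w(h)=\frac1{\gamma+h}\int_0^hT,\qquad G(h)=T(h)-w(h).$$

Then $0\le G\le T$, with $G>0$ wherever $T>0$. The function $w$ is absolutely continuous, and $w'=G/(\gamma+h)$ almost everywhere. Also $w(1)=\bar\tau/(1+\gamma)\ge v$, because $\gamma v\le k(v)=\bar\tau-v$. So each $u\in(0,v]$ equals $w(h_u)$ for a unique $h_u$. Set $g(u)=G(h_u)$.

Take $(u,\rho)\in\mathcal R$ and $h=\xi(\tau\le\rho)$. By (5), $\gamma u\le\int_0^hT-uh$, which says that $w(h)\ge u$. Thus $\rho\ge T(h)\ge T(h_u)=u+g(u)$. Substituting $u=w(h)$ gives

$$\int_0^v\frac{du}{g(u)}\le\int_0^{h_v}\frac{dh}{\gamma+h}\le\ln\Big(1+\frac1\gamma\Big).$$

With $\gamma\ge2v$, this proves the integral inequality.

*Step 3: the area.* Since $u+g(u)\le1/2$, the area is at most $v/2-v^2/2-\int_0^vg$. The same substitution gives

$$v=\int_0^{h_v}\frac{G}{\gamma+h}\,dh,\qquad\int_0^vg=\int_0^{h_v}\frac{G^2}{\gamma+h}\,dh.$$

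Let $\lambda=5v/6$ and write $G^2=2\lambda G-\lambda^2+(\lambda-G)^2$. Then

$$\int_0^vg\ge2\lambda v-\lambda^2\ln\Big(1+\frac1\gamma\Big)+\frac1{1+\gamma}\int_0^{h_v}(\lambda-G)^2\,dh.\tag{7}$$

If $T(h)<v/2$, then $w(h)<v$, so $h<h_v$. For such $h$, with $r=T(h)/v$,

$$(\lambda-G)^2\ge\lambda^2\big(1-\tfrac65r\big)^2\ge\lambda^2\big(\tfrac12-r\big).$$

The last step holds because $1.44r^2-1.4r+0.5$ has negative discriminant. The final integral in (7) is therefore at least $\lambda^2\delta/(2v)\ge\lambda^2\delta/\gamma$. On the other hand, (6) implies

$$\ln\Big(1+\frac1\gamma\Big)\le\ln\Big(1+\frac1{\gamma_0}\Big)+\frac{\delta}{\gamma(1+\gamma)}.$$

The terms in $\delta$ cancel, leaving $\int_0^vg\ge2\lambda v-\lambda^2\ln(1+1/\gamma_0)$.

The tangent to the logarithm at $10/3$ gives $\ln(1+1/\gamma_0)\le0.504+0.3/\gamma_0$. Hence

$$\operatorname{area}(\mathcal R)\le\frac v2-\frac{109}{60}v^2+\frac5{24}\max\Big\{\frac v3,\;\frac v{2+6v}\Big\}.$$

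By concavity, $v/(2+6v)\le1/54+2v/9$. The bound is now the larger of two concave quadratics, whose maxima are

$$\frac{15}{109}\Big(\frac{41}{72}\Big)^2<0.04463\qquad\text{and}\qquad\frac5{1296}+\frac{15}{109}\Big(\frac{59}{108}\Big)^2<0.04493.\qquad∎$$

**Lemma 4.** *Let $\xi$ be a probability density on $[1/2,1]$, and let $\bar\tau=\int\tau\,d\xi$. Define $\kappa$ by antisymmetry and $\Delta(s)=\bar\tau+|s-\frac12|+\frac1n$. Then (1) is a net score statistic, and its direct mechanism implements it. Under polarized predictions, it upholds every true majority with probability tending to one. In state $B$ with $u>0$, these predictions give*

$$\frac{S_n}n\to\bar\tau u+\frac{u^2}2-q_B\int_{\tau\le\rho}(\tau-u)\,d\xi\quad\text{in probability.}\tag{8}$$

*Proof.* For $p<1/2$, the function $R(p,\cdot)$ vanishes. For every $p'$,

$$R(1-p',1-s)\ge\min\{0,R(1,1-s)\}=\min\{0,\tfrac12-s-\bar\tau\}.$$

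So (4) is at least $1/n$ when $p<1/2$. False opinions are thus strictly dominated for $a$ types, and by neutrality for $b$ types.

Given honest opinions, an $a$ type maximizes $R(p,p_i)$, for which $p=p_i$ is optimal. Any other maximizer is separated from $p_i$ by an interval of weight zero, so it gives the same outcome. This proves incentive compatibility and implementation.

Suppose the likelihood in the true state is $q=1/2+u>1/2$. Then $\kappa(n_a)/n\to\bar\tau u+u^2/2>0$. In state $A$, the $a$ side earns $R(q,q)\ge0$ per agent in the limit, and the $b$ side earns at most $R(1-q,1-q)=0$. So the majority is upheld. In state $B$, the two sides earn $R(q_A,q)$ and $0$, which gives (8). Majorities for $b$ are symmetric. ∎

*Proof of Theorem 1.* If $c<3u^2$, then $\rho<u+3u^2$. Both integrands in Lemma 2 are then positive everywhere, so $\Sigma>0$. Every subsequence thus has a further subsequence with $\Pr(S_n<0\mid B)\to0$, which gives the first claim.

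If $c>3u^2$, apply Lemma 4 with $\tau$ uniform on $(u+3u^2,\rho)$. The limit (8) equals $(u+3u^2-\bar\tau)/2<0$. The equation $u+3u^2=1/2$ has positive root $u^*=(\sqrt7-1)/6$, and $1/2+u^*=(2+\sqrt7)/6$. This proves part 1.

For part 2, pass to the subsequence of Lemma 2. Each point $(u,u+c(u))$ must lie in $\mathcal R$. Lemma 3 gives $\bar u\le v$ and $c\ge g$, and its integral inequality yields the claim.

For part 3, apply Lemma 4 with the weight (2). The distribution function of $\tau$ is $3\bar u\,(e^{(\tau-c_0)/c_0}-1)$ on $[c_0,c_0+\bar u]$. Integration by parts gives

$$\int_{\tau\le u+c_0}(\tau-u)\,d\xi=3\bar u\,u\qquad(0\le u\le\bar u).$$

Taking $u=\bar u$ shows that $\bar\tau=\bar u+3\bar u^2<1/4$. It follows that $(2\bar\tau+u)/(1+2u)$ is strictly increasing in $u$ and equals $3\bar u$ at $u=\bar u$. For $u<\bar u$ and $\rho\ge u+c_0$, the limit (8) is therefore at most

$$q_B\,u\Big(\frac{2\bar\tau+u}{1+2u}-3\bar u\Big)<0.\qquad∎$$

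*Proof of Theorem 2.* True majorities have limiting probability $3/4$. A region of the $(u,\rho)$ triangle with area $W$ has probability $W$ jointly with state $B$. Its mirror image has the same probability jointly with state $A$. Correcting these false majorities adds $2W$ to accuracy, and so adds $800W$ to the index.

For the upper bounds, take a subsequence along which the index approaches its upper limit. Apply Lemma 2, neutrality, and dominated convergence. In the bounded model, Lemma 3 bounds the limit by $800\times0.04493<35.95$.

In the logit-normal model, $\Sigma>0$ whenever $u>u^*$, since then $u+3u^2>1/2\ge\tau$. This excludes a triangle of area $(1/2-u^*)^2/2$. The limit is at most $100-400(1/2-u^*)^2<79.7$.

For part 2, Theorem 1 shows that no true majorities are lost, and that the corrected region has area at least $\bar u/2-\bar u^2/2-c_0\bar u$. At $\bar u=0.15$ this is

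$$0.06375-\frac{0.0225}{\ln(29/9)}>0.0445,$$

and $800\times0.0445=35.6$. ∎

For the last theorem, describe a logit-normal population by $\theta=(q,m_a,m_b)$, where $q$ is the likelihood in the true state. Its limiting tallies are

$$L_{\alpha\beta}(\theta)=q\,F_a(\max\{q,\alpha\})+(1-q)\,F_b(\min\{q,\beta\}).$$

Let $\mathcal A$ be the set of populations with $m_b\le m_a$ and $m_a+m_b<2\operatorname{logit}q$. Define $\mathcal B$ by reversing the strict inequality. Almost surely, $\theta\in\mathcal A$ in state $A$ and $\theta\in\mathcal B$ in state $B$. Relabeling sends $\theta$ to $\theta^*=(1-q,-m_b,-m_a)$. It exchanges $\mathcal A$ with $\mathcal B$, and $L(\theta^*)=L(\theta)^*$.

**Lemma 5.** *For every $\theta\in\mathcal A$ and $\theta'\in\mathcal B$, there are $\alpha,\beta$ with $L_{\alpha\beta}(\theta)>L_{\alpha\beta}(\theta')$.*

*Proof.* If $q>q'$, use $L_{10}$, which equals the likelihood.

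If $q\le1/2\le q'$, use $L_{01}$. For $\theta$ we have $F_a(q)+F_b(q)>1$ and $F_b(q)\ge F_a(q)$, so $L_{01}(\theta)>1/2$. Symmetrically, $L_{01}(\theta')<1/2$.

Up to relabeling, the remaining case is $1/2<q\le q'$. Let $z,z'$ be the logits of $q,q'$, and let $D=z'-z\ge0$. Put $s_a=m_a-z$ and $s_b=z-m_b$, and define $s_a',s_b'$ likewise. The definitions of $\mathcal A$ and $\mathcal B$ give

$$s_b>\max\{s_a,0\},\qquad s_a'>\max\{s_b',0\}.$$

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and take $\beta=q$.

*Case 1: $s_a<s_a'+D$.* Take $\alpha=q'$ and $r=\max\{s_a-D,0\}$, so that $r<s_a'$ and $r\le s_b$. Then

$$\begin{aligned}1-L_{\alpha\beta}(\theta)&=q\,\Phi(s_a-D)+(1-q)\,\Phi(-s_b)\\&\le q\,\Phi(r)+(1-q)\,\Phi(-r)\\&\le q'\,\Phi(s_a')+(1-q')\,\Phi(-s_a')\\&<q'\,\Phi(s_a')+(1-q')\,\Phi(D-s_b')=1-L_{\alpha\beta}(\theta').\end{aligned}$$

The middle inequality holds because the second line equals $\frac12+(2q-1)(\Phi(r)-\frac12)$, which is non-decreasing in both $q\ge1/2$ and $r\ge0$.

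*Case 2: $s_a\ge s_a'+D$.* Take $\alpha=1$. It suffices to show that $(1-q')\Phi(D-s_b')>(1-q)\Phi(-s_b)$. We have

$$\frac{\Phi(D-s_b')}{\Phi(-s_b)}>\frac{\Phi(D-s_a')}{\Phi(-D-s_a')}\ge\frac{\Phi(D)}{\Phi(-D)}\ge e^D\ge\frac{1+e^{z'}}{1+e^z}=\frac{1-q}{1-q'}.$$

The second inequality uses the log-concavity of $\Phi$. For the third, the derivative of $\ln[\Phi(r)/\Phi(-r)]$ is $\phi(r)/\Phi(r)+\phi(r)/\Phi(-r)$. When $r\ge1$, the second term is at least $r\ge1$. When $0\le r\le1$, the sum is at least $\phi(1)+2\phi(0)>1$. ∎

*Proof of Theorem 3.* For part 1, consider an $a$ type; the other case follows by neutrality. Every summand of every tally lies in $[0,1]$ and is non-decreasing in $\bar x$.

A report $(a,p)$ with $p\le\eta$ makes her own summand equal to $1$. It therefore gives every tally, and hence $V$, at least the value obtained from any $b$ report. In the sum in (3), switching from $b$ to $a$ raises her own term by at least $4$. It lowers each of the other $n-1$ terms by at most $2/(n-1)$. So every false opinion is strictly dominated.

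Once false opinions are deleted, $(n-1)\bar x_{-i}$ is $\mathrm{Bin}(n-1,p_i)$. Whenever $\bar x_{-i}\ge p_i-\eta$, the honest report makes her summand equal to $1$, and no other prediction raises $V$. By Hoeffding's inequality, this event fails with probability at most $e^{-2(n-1)\eta^2}$. When it fails, another prediction raises $V$ by at most $2/n$. Reporting $p$ instead of $p_i$ lowers the expectation of the last term in (3) by $(p-p_i)^2/n^2$. Honesty thus strictly dominates $p$ when

$$(p-p_i)^2>2n\,e^{-2(n-1)\eta^2}=\delta_n^2.$$

Best replies to honest opinions exist, since her problem reduces to maximizing a continuous function on $[\min\{p_i,\eta\},p_i]$. The bound on outcomes follows because $S_n$ is $O(1/\eta)$-Lipschitz in the predictions, in the supremum norm.

For part 2, fix a non-empty compact set $C\subset\mathcal A$. Using a max–min extension in the style of McShane (1934), define

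$$U_C(\Lambda)=\sup_{\theta\in C}\,\inf_{\alpha,\beta}\big[\Lambda_{\alpha\beta}-L_{\alpha\beta}(\theta)\big],\qquad V_C(\Lambda)=U_C(\Lambda)-U_C(\Lambda^*).$$

The function $U_C$ is non-decreasing and 1-Lipschitz, so $V_C$ is admissible. Clearly $U_C(L(\theta))\ge0$ for $\theta\in C$.

For $\theta'\in\mathcal B$, the infimum defining $U_C(L(\theta'))$ is negative at each $\theta\in C$ by Lemma 5. As an infimum of continuous functions it is upper semicontinuous in $\theta$, so its supremum over $C$ is attained and negative. Hence $V_C(L(\theta))>0$ and $V_C(L(\theta^*))<0$ for all $\theta\in C$.

By the Glivenko–Cantelli theorem and the continuity of $F_a$ and $F_b$, the honest tallies converge in probability to $L(\theta)$, uniformly in $\alpha,\beta$. Rationalizable reports change them by at most $\delta_n/\eta\to0$, and the last term of (3) is $O(1/n)$. The statistic is therefore correct with probability tending to one whenever $\theta\in C$ or $\theta^*\in C$.

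Now take increasing compact sets $C_j$ with union $\mathcal A$. The upper limit of the ex-ante error under $V_{C_j}$ tends to zero with $j$. Using $V_{C_{j(n)}}$, with $j(n)\to\infty$ slowly enough, makes the error vanish.

For part 3, consider state $A$. Since $\bar x-q_A=o_P(\eta)$ and $\delta_n=o(\eta)$, with probability tending to one every $a$ type reports at most $\bar x+\eta$ and contributes $1$. Since $F_b$ puts all its mass below $q_A$, all but a vanishing fraction of $b$ types report at most $\bar x-2\eta$ and also contribute $1$. Thus $\Lambda_{01}\to1$ in probability. State $B$ is symmetric, and dominated convergence completes the proof. ∎

## Bibliography

Chen, Y.-C., Mueller-Frank, M., and Pai, M. M. 2021. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

Dekel, E., Fudenberg, D., and Morris, S. 2007. Interim correlated rationalizability. *Theoretical Economics 2,* 1, 15–40.

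Deng, X., Tao, B., and Wang, Y. 2024. Aggregation of antagonistic contingent preferences: When is it possible? arXiv:2410.08127.

Kattwinkel, D., Niemeyer, A., Preusser, J., and Winter, A. 2026. Eliciting information from opposing factions. arXiv:2205.10910.

McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society 40,* 12, 837–842.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306,* 462–466.

Prelec, D., Seung, H. S., and McCoy, J. 2017. A solution to the single-question crowd wisdom problem. *Nature 541,* 532–535.

Riley, B. n.d. Incentive-compatible inference from subjective opinions without common belief systems. Manuscript, University of Illinois at Urbana-Champaign.

Schervish, M. J. 1989. A general method for comparing probability assessors. *The Annals of Statistics 17,* 4, 1856–1879.

Schoenebeck, G. and Tao, B. 2021. Wisdom of the crowd voting: Truthful aggregation of voter information and preferences. arXiv:2108.03749.
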